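\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath}

\title{On the contiguity of information-plus-noise and sample covariance spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\bxp}{\boxplus}
\newcommand{\bxt}{\boxtimes}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\zz}{\langle z\rangle}
\newcommand{\Hf}{H^{\mathrm{f}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{Th}{Theorem}
\newtheorem{propo}[Th]{Proposition}
\newtheorem{lem}[Th]{Lemma}
\newtheorem{cor}[Th]{Corollary}
\theoremstyle{definition}
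\newtheorem{rmq}[Th]{Remark}

\subjclass[2020]{46L54, 60B20, 62H15}
\keywords{free convolution, free deconvolution, random matrices, Wishart matrices, contiguity}

\begin{document}

\begin{abstract}
A formula of Debbah and Ryan links the rectangular and the square free convolutions. It says that a signal matrix perturbed by Gaussian noise has the same limit singular law as a matrix with independent centered Gaussian columns, provided the law of the signal can be freely deconvolved by the Marchenko--Pastur law. We prove that this relation extends to the joint law of all the singular values. The matrices are real or complex, with proportional dimensions. We assume that the signal has no outliers, that its limit law satisfies a mild regularity condition, and that its singular values are uniformly close to those prescribed by the covariance. If the formula holds up to $O(1/n)$ at some noise level, then at every higher level the two joint laws are mutually contiguous, with bounded relative entropies. If it fails at this order, they are asymptotically singular along a subsequence. We also give a contiguity criterion for non-Gaussian random signals.
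\end{abstract}

\maketitle

\section*{Introduction}

Two models of large $n$ by $p$ random matrices are in constant use in statistics and in signal processing. Let $G$ have independent centered Gaussian entries with variance $1/p$, and let $t>0$ be a noise level. In the \emph{information-plus-noise} model, one observes $X=A+\sqrt t\,G$ for a deterministic signal $A$. In the \emph{sample covariance} model, one observes $Y=(\Sigma+t)^{1/2}G$ for a deterministic nonnegative matrix $\Sigma$. When $n/p$ tends to $\la\in(0,1]$, the limit spectral laws of $XX^*$ and $YY^*$ are given by free convolutions of two different kinds. For $Y$, one uses the square convolutions $\bxp$ and $\bxt$ \cite{vdn}. For $X$, one uses the rectangular convolution $\bxp_\la$ \cite{bg09}.

Debbah and Ryan \cite{dr07} discovered that the two answers can coincide. Let $\mu_\la$ be the Marchenko--Pastur law with mean one, that is, the limit spectral law of $GG^*$. Benaych-Georges \cite{bg08} expressed their result as an identity between convolutions\footnote{For a law $\rho$ on $[0,+\infty)$, $\sqrt\rho$ is the symmetric law whose image under $x\mapsto x^2$ is $\rho$. For a symmetric law $\nu$, this image is denoted by $\nu^2$.}, valid for every law $\tau$ on $[0,+\infty)$:
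\begin{equation}\label{DR}
\Big(\sqrt{\tau\bxt\mu_\la}\ \bxp_\la\ \sqrt{\delta_t\bxt\mu_\la}\Big)^2=(\tau\bxp\delta_t)\bxt\mu_\la .
\end{equation}
He generalized it in \cite{bg10}, and he asked, at the end of \cite{bg08}, for a concrete understanding of such relations.

If $G'$ is an independent copy of $G$, then $Y$ has the law of $\Sigma^{1/2}G'+\sqrt t\,G$. So \eqref{DR} says that the Gaussian signal $\Sigma^{1/2}G'$ can be replaced by a deterministic one without changing the limit law. It says nothing on finer quantities, and the fluctuations of the spectrum do change. Can an observer who is given \emph{all} the singular values tell whether the signal was deterministic or Gaussian?

We prove that the answer is decided by \eqref{DR}, read at order $1/n$. Suppose that $AA^*$ has a regular limit law and no outliers, and that its eigenvalues are uniformly close to those prescribed by $\Sigma$ (the definitions are in Section \ref{results}). If the free convolutions attached to $A$ and $\Sigma$ agree up to $O(1/n)$ at a level $t_0\ge 0$, then at every level $t>t_0$ the joint laws of the singular values of $X$ and $Y$ are mutually contiguous\footnote{A sequence of laws $(Q_n)$ is \emph{contiguous} to $(P_n)$ if $P_n(E_n)\to0$ implies $Q_n(E_n)\to 0$, for any events $E_n$.}. Thus any property of the spectrum, at any scale, which holds with probability tending to one in one model also holds in the other. Moreover, the two spectra can be coupled so that corresponding singular values are all within $O(1/n)$ of each other. If the agreement fails at level $t$, a test separates the two models along a subsequence. The limit support may have several components, and no assumption of square root edges is made.

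Each model has been studied at finer scales on its own: see \cite{bs04,bny20} for linear statistics and \cite{ky17,dy22} for local laws and edge statistics. These works concern given statistics of the spectrum. Contiguity of joint laws is known for perturbations of finite rank \cite{omh13,jo20}, through the analysis of likelihood ratios. To our knowledge, it was not known between the two models above for signals whose rank is proportional to $n$.

Our proof uses no formula for the joint densities. We drive the singular values of both matrices by the same Brownian motions, and we apply the maximum principle to their difference. This coupling comes from \cite{beyy16}. See \cite{b22} for its use with a maximum principle and \cite{cl19} for singular values. We then turn the coupling into an entropy bound by adding a last Gaussian increment. The same last step appears in the work of Chen and Li \cite{cl26} on total variation between spectra of symmetric matrices. The part specific to this paper lies in between. We show that after the addition of noise no singular value is isolated, using \cite{bbh23}, and that this alone makes the distance between the two spectra fall from $o(1)$ to $O(1/n)$. No rigidity estimate is needed. Questions left open are listed in the last section.

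\section{The results}\label{results}

In the whole paper, $p=p_n\ge n$ and $\la_n=n/p$ tends to $\la\in(0,1]$. The matrices are all real ($\beta=1$) or all complex ($\beta=2$). The entries of $G=G_n$ are independent centered Gaussian variables, circularly symmetric if $\beta=2$, with $\E|G_{ij}|^2=1/p$.

For an $n$ by $p$ matrix $A$, we denote by $s_1(A)\le\dots\le s_n(A)$ its singular values, by $\mu_A$ the empirical spectral law of $AA^*$, and by $P^A_t$ the joint law of the singular values of $A+\sqrt t\,G$. We set
$$\rho_t(A)=\Big(\sqrt{\mu_A}\ \bxp_{\la_n}\sqrt{\delta_t\bxt\mu_{\la_n}}\Big)^2,\qquad \Delta(A,B)=\max_i|s_i(A)-s_i(B)|.$$
In particular $\rho_0(A)=\mu_A$. For two laws $P,Q$ on $\R^n$, we put
$$D(P,Q)=\Ent(P|Q)+\Ent(Q|P)+n^2\inf\E\max_i|x_i-y_i|^2,$$
where $\Ent$ is the relative entropy and the infimum is over all couplings of $x\sim P$ and $y\sim Q$. The function $D$ is jointly convex. Two sequences of laws along which $D$ stays bounded are mutually contiguous, because for any event $E$,
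\begin{equation}\label{entineq}
P(E)\log(1/Q(E))\le \Ent(P|Q)+\log 2.
\end{equation}

We call a law $\rho$ on $[0,+\infty)$ \emph{regular} if it is compactly supported and
$$\int\frac{\ud\rho(y)}{(y-x)^2}=+\infty\qquad\text{for all }x\in\supp\rho.$$
Finitely supported laws are regular. So are the laws supported by finitely many intervals whose density is at least a constant times the distance to the endpoints. A sequence of laws converges \emph{strongly} to $\rho$ if it converges weakly and if every neighborhood of $\supp\rho$ eventually contains the supports. For spectral laws, this means that there are no outliers. Finally, $W_\infty$ denotes the uniform distance between quantile functions.

Let $A_n$ be deterministic $n$ by $p$ matrices, and let $\Sigma_n$ be deterministic nonnegative $n$ by $n$ matrices with empirical spectral laws $\tau_n$. Put
$$\pi_{n,t}=(\tau_n\bxp\delta_t)\bxt\mu_{\la_n},\qquad \pi_n=\pi_{n,0}=\tau_n\bxt\mu_{\la_n}.$$
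For $t\ge0$, we say that the formula of Debbah and Ryan \emph{holds at order $1/n$ at level $t$} if
\begin{equation}\tag{$\mathrm{DR}_t$}
\int f\,\ud\rho_t(A_n)-\int f\,\ud\pi_{n,t}=O(1/n)\quad\text{for every }f\in C^\infty(\R).
\end{equation}

\begin{Th}\label{main}
Suppose that $\mu_{A_n}$ converges strongly to a regular law, that $\|\Sigma_n\|$ is bounded, that $\tau_n$ converges weakly to a law $\tau$, and that $W_\infty(\mu_{A_n},\pi_n)\to0$. For $t>0$, let $P_{n,t}$ and $Q_{n,t}$ be the joint laws of the singular values of $A_n+\sqrt t\,G_n$ and of $(\Sigma_n+t)^{1/2}G_n$.
\begin{itemize}
\item[(i)] If $(\mathrm{DR}_{t_0})$ holds for some $t_0\in[0,t)$, then $\limsup_n D(P_{n,t},Q_{n,t})<\infty$. In particular, $(P_{n,t})$ and $(Q_{n,t})$ are mutually contiguous.
\item[(ii)] If $(\mathrm{DR}_t)$ fails, then $\limsup_n d_{\rm TV}(P_{n,t},Q_{n,t})=1$.
\item[(iii)] If $\tau\neq\delta_0$, then $\liminf_n d_{\rm TV}(P_{n,t},Q_{n,t})>0$.
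\end{itemize}
\end{Th}

Let $t_c\in[0,+\infty]$ be the infimum of the levels $t$ at which $(\mathrm{DR}_t)$ holds. Then the two models are contiguous for $t>t_c$, and asymptotically singular along a subsequence for $t<t_c$. By (iii), contiguity cannot be improved to convergence in total variation. The next statement gives signals with $t_c=0$.

\begin{cor}\label{quant}
Suppose that $\tau_n$ converges strongly to a regular law. Let $A_n$ be such that $s_i(A_n)^2$ is the quantile of order $(i-\frac12)/n$ of $\pi_n$, for all $i$. Then the hypotheses of Theorem \ref{main} and $(\mathrm{DR}_0)$ hold, so that $(P_{n,t})$ and $(Q_{n,t})$ are mutually contiguous for every $t>0$.

Moreover, let $B_n=\Sigma_n^{1/2}G'_n$, with $G'_n$ an independent copy of $G_n$. For every $t>0$, the mutual information between the singular values of $B_n$ and those of $B_n+\sqrt t\,G_n$ stays bounded as $n\to\infty$.
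\end{cor}

The last assertion gives a concrete reason for \eqref{DR} in this setting. The $n$ observed singular values carry only a bounded amount of information on the realization of the spectrum of the signal, so it matters little whether this spectrum is random or fixed.

The Gaussian nature of the signal $B_n$ is not essential. For $z$ in the upper half-plane $\C^+$ and laws $\alpha,\alpha'$ on $[0,+\infty)$, put
$$g_\alpha(z)=\int\frac{z\,\ud\alpha(y)}{y-z^2},\qquad \zz=\frac{1+|z|^2}{\Im z},\qquad d_q(\alpha,\alpha')=\sup_{z\in\C^+}\frac{|g_\alpha(z)-g_{\alpha'}(z)|}{\zz^{q}}\quad(q\ge1).$$
The function $g_\alpha$ is the Stieltjes transform of $\sqrt\alpha$. Since $\zz\ge\max(2,|z|,1/\Im z)$, the distance $d_q$ is nonincreasing in $q$. We shall use the following hypothesis.
\begin{itemize}
\item[(H)] The laws $\mu_{A_n}$ converge strongly to a regular law $\rho$. If $\la=1$, then in addition $\int y^{-1}\ud\rho(y)=+\infty$.
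\end{itemize}

\begin{Th}\label{general}
Assume {\rm (H)}. Let $B_n$ be random $n$ by $p$ matrices, independent of $G_n$, such that $\Delta(A_n,B_n)\to0$ in probability. For $t>0$, let $R_{n,t}$ be the joint law of the singular values of $B_n+\sqrt t\,G_n$.
\begin{itemize}
\item[(i)] If the sequence $n\,d_q(\rho_{t_0}(A_n),\rho_{t_0}(B_n))$ is tight for some $q$ and some $t_0\in[0,t)$, then $(P^{A_n}_t)$ and $(R_{n,t})$ are mutually contiguous.
\item[(ii)] If $(R_{n,t})$ is contiguous to $(P^{A_n}_t)$, then $n\,d_7(\rho_t(A_n),\rho_t(B_n))$ is tight.
\end{itemize}
\end{Th}

\section{A comparison of two deterministic signals}

Both theorems rest on the following estimate, which is proved in this section.

\begin{propo}\label{key}
Assume {\rm (H)}. Fix $0\le t_0<t$, $q\ge1$ and a sequence $\eps_n\to0$. There is a constant $C$ such that for $n$ large enough, every deterministic matrix $B$ with
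$$\Delta(A_n,B)\le\eps_n\quad\text{and}\quad \delta:=n\,d_q(\rho_{t_0}(A_n),\rho_{t_0}(B))\le\sqrt n$$
satisfies $D(P^{A_n}_t,P^B_t)\le C(1+\delta^2)$.
\end{propo}

For comparison, one always has
\begin{equation}\label{crude}
D(P^A_t,P^B_t)\le\Big(1+\frac{\beta}{\la_nt}\Big)\,n^2\Delta(A,B)^2.
\end{equation}
Indeed, one may take $A$ and $B$ diagonal, with diagonal entries $s_i(A)$ and $s_i(B)$. The relative entropy between the laws of $A+\sqrt t\,G$ and $B+\sqrt t\,G$ is then $\frac{\beta p}{2t}\sum_i(s_i(A)-s_i(B))^2$, and passing to the singular values does not increase it. The coupling term is bounded by Weyl's inequality.

Below, $C$ and $c$ are positive constants which do not depend on $n$ or $z$, and we write $\eta=\Im z$.

\subsection{The free model and its resolvent}

Let $H=H_0+\sum_j\gamma_jH_j$, where $H_0$ and the $H_j$ are deterministic hermitian $N$ by $N$ matrices and the $\gamma_j$ are independent standard real Gaussian variables. The \emph{covariance map} of $H$ is $\Sc[M]=\sum_jH_jMH_j$. Its \emph{free model} is the operator
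$$\Hf=H_0\otimes1+L+L^*,\qquad L=\sum_jH_j\otimes l_j,$$
where the $l_j$ are creation operators on the full Fock space, with $l_i^*l_j=\delta_{ij}$. Note that $L^*ML=\Sc[M]$. For a matrix $Z$ with $\Im Z>0$, let $M(Z)$ be the matrix obtained by applying the vacuum state to the entries of $(\Hf-Z)^{-1}$. By \cite{hrs07}, it is the only solution with $\Im M>0$ of
\begin{equation}\label{mde}
M^{-1}=H_0-Z-\Sc[M].
\end{equation}
It follows that if $\Im M>0$, $\|M\|\le1/\eta$ and $M$ solves \eqref{mde} for an arbitrary matrix $Z$, then
\begin{equation}\label{pert}
\|M-M(z)\|\le4\eta^{-2}\|Z-z\|.
\end{equation}
Indeed, if $\|Z-z\|\le\eta/2$, then $M=M(Z)$ and we use the resolvent identity. Otherwise, the bound $2/\eta$ suffices.

Let $\sigma^2=\|\Sc[I]\|$ and let $v^2$ be the norm of the covariance matrix of the entries of $H$. We use two results of \cite[Section 2]{bbh23}, in which $C$ is universal. First,
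\begin{equation}\label{bbh1}
\|\E(H-z)^{-1}-M(z)\|\le Cv^2\sigma^2\eta^{-5}.
\end{equation}
Second, for $u\ge0$, with probability at least $1-e^{-u^2}$,
\begin{equation}\label{bbh2}
\operatorname{sp}(H)\subset\operatorname{sp}(\Hf)+C\big(\sqrt{v\sigma}(\log N)^{3/4}+vu\big)[-1,1].
\end{equation}

We apply this with $N=n+p$ and
$$H=\widehat X=\begin{pmatrix}0&X\\X^*&0\end{pmatrix},\qquad X=A+S^{1/2}G,\qquad 0\le S\le T,$$
where $T$ is a constant. The eigenvalues of $\widehat X$ are the $\pm s_i(X)$ and $p-n$ zeros, so that
\begin{equation}\label{trace}
\frac1{2p}\Tr(\widehat X-z)^{-1}=\la_n\,g_{\mu_X}(z)-\frac{1-\la_n}{2z}.
\end{equation}
Here $\sigma^2\le T$ and $v^2\le CT/n$. In the complex case, the covariance map is, in block form,
$$\Sc_S[M]=\frac1p\diag\big((\Tr M_{22})S,\ \Tr(SM_{11})I_p\big).$$
In both cases, we denote by $M_{A,S}(Z)$ the solution of \eqref{mde} for $H_0=\widehat A$ and $\Sc=\Sc_S$. In the real case, the true covariance map has the additional off-diagonal blocks $\frac1pSM_{21}^{\top}$ and $\frac1pM_{12}^{\top}S$. Hence, by \eqref{pert}, the function $M$ of the true free model always satisfies
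\begin{equation}\label{real}
\|M(z)-M_{A,S}(z)\|\le 4Tp^{-1}\eta^{-3}.
\end{equation}

In the complex case, $\Hf=\widehat x$ with $x=A+p^{-1/2}S^{1/2}(c_{ij})$, the $c_{ij}$ being free circular elements. Let $\rho(A,S)$ be the distribution of $xx^*$. It is the limit, as $k\to\infty$, of the spectral law associated with $(A\otimes I_k,S\otimes I_k)$ and a Gaussian matrix of size $nk$ by $pk$. By the random matrix descriptions of $\bxp_\la$ and $\bxt$,
$$\rho(A,tI)=\rho_t(A),\qquad\rho(0,\Sigma_n+t)=\pi_{n,t}.$$

Put $m_j(M)=\frac1p\Tr M_{jj}$ for $j=1,2$. Let $Z=\diag(z_1I_n,z_2I_p)$ with $z_1,z_2\in\C^+$, and let $\zeta$ be the square root of $z_1z_2$ in $\C^+$. For $M=M_{A,S}(Z)$ and $g=g_{\rho(A,S)}$, the Schur complement formula gives
\begin{equation}\label{schur}
m_1(M)=\la_n\frac{z_2}{\zeta}g(\zeta),\qquad m_2(M)=\la_n\frac{z_1}{\zeta}g(\zeta)-\frac{1-\la_n}{z_2}.
\end{equation}
By concavity of the sine on $[0,\pi]$, we also have $\Im\zeta\ge(\Im z_1\Im z_2)^{1/2}$.

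\subsection{Some preliminary estimates}

\begin{lem}\label{global}
For all $r\ge1$ and $T>0$, there is a constant $C$ such that for all deterministic $A$ and $0\le S\le T$, the matrix $X=A+S^{1/2}G$ satisfies
$$\big\|\,n\,d_7(\mu_X,\rho(A,S))\,\big\|_{L^r}\le C.$$
\end{lem}

\begin{proof}
Put $h=n(g_{\mu_X}-g_{\rho(A,S)})$. By \eqref{bbh1}, \eqref{trace}, \eqref{real} and \eqref{schur}, we have $|\E h(z)|\le C\zz^5$. As a function of the standard Gaussian variables defining $G$, $h(z)$ is $C\eta^{-2}$-Lipschitz. Gaussian concentration then gives $\|h(z)\|_{L^r}\le C\zz^5$.

On the disc with center $z$ and radius $\eta/2$, the quantities $\Im\zeta$ and $\langle\zeta\rangle$ are comparable to $\eta$ and $\zz$. The mean value property therefore yields
$$\sup_{z\in\C^+}\frac{|h(z)|}{\zz^7}\le C\int_{\C^+}\frac{|h(\zeta)|}{\langle\zeta\rangle^5}\,\frac{\ud^2\zeta}{(1+|\zeta|^2)^2}.$$
We conclude with Minkowski's inequality.
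\end{proof}

\begin{lem}\label{stab}
For all $q\ge1$ and $T>0$, there is a constant $C$ such that for all $A,B$ and $0\le t_0\le t\le T$,
$$d_{3q+4}(\rho_t(A),\rho_t(B))\le C\,d_q(\rho_{t_0}(A),\rho_{t_0}(B)).$$
\end{lem}

\begin{proof}
Fix $z\in\C^+$. Put $M=M_{A,t}(z)$ and $Z=z+\Sc_{t-t_0}[M]$. Then $Z=\diag(z_1I_n,z_2I_p)$ with $\Im z_j\ge\eta$ and $|z_j|\le C\zz$. By uniqueness in \eqref{mde}, $M=M_{A,t_0}(Z)$.

Put $M'=M_{B,t_0}(Z)$. With $\zeta$ as in \eqref{schur}, we have $\langle\zeta\rangle\le C\zz^3$ and $|z_j/\zeta|\le C\zz^2$. Hence
$$e:=\max_{j=1,2}|m_j(M)-m_j(M')|\le C\zz^{3q+2}\,d_q(\rho_{t_0}(A),\rho_{t_0}(B)).$$
Now $M'$ solves \eqref{mde} for $\widehat B$ and $\Sc_t$ at the point $Z'=z+\Sc_{t-t_0}[M-M']$, and $\|Z'-z\|\le Te$. By \eqref{pert}, $\|M'-M_{B,t}(z)\|\le4Te\eta^{-2}$. Thus
$$\la_n|g_{\rho_t(A)}(z)-g_{\rho_t(B)}(z)|=|m_1(M)-m_1(M_{B,t}(z))|\le e(1+4T\eta^{-2}),$$
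which proves the lemma.
\end{proof}

The next lemma bounds the whole resolvent of a free model in terms of its expectation. The factorization in its proof is of the kind used by Lehner \cite{l99} to compute norms.

\begin{lem}\label{fock}
For any free model and any $z\in\C^+$, setting $\Lambda=\|\Im M(z)\|/\eta$, we have
$$\|(\Hf-z)^{-1}\|\le4(1+\sigma^2\Lambda)^3\Lambda^{1/2}.$$
\end{lem}

\begin{proof}
Write $M=M(z)$. By \eqref{mde} and $L^*ML=\Sc[M]$,
\begin{equation}\label{facto}
\Hf-z=(1+L^*M)M^{-1}(1+ML).
\end{equation}
Put $K=I+\Sc[\Im M]/\eta$ and $\kappa=1+\sigma^2\Lambda$, so that $I\le K\le\kappa I$. The imaginary part of \eqref{mde} gives
$$\Im M/\eta=M^*KM=MKM^*.$$
In particular $\|M\|^2\le\Lambda$. The positive map $\Theta[b]=\Sc[M^*bM]$ satisfies $\Theta[K]=K-I\le(1-1/\kappa)K$. Therefore
$$\|(ML)^k\|^2=\|\Theta^k[I]\|\le\|\Theta^k[K]\|\le\kappa(1-1/\kappa)^k.$$
The Neumann series shows that $\|(1+ML)^{-1}\|\le2\kappa^{3/2}$. Exchanging $M$ and $M^*$ gives the same bound for the inverse of $1+M^*L=(1+L^*M)^*$. It remains to invert \eqref{facto}.
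\end{proof}

\subsection{No singular value is isolated}

This is the only place where (H) is used in the proof of Proposition \ref{key}.

\begin{lem}\label{thick}
Assume {\rm (H)} and let $J$ be a compact interval of $(0,+\infty)$. There are constants $c,R>0$ such that, for $n$ large enough and each $t\in J$, the following holds with probability at least $1-n^{-2}$. The eigenvalues $x_j$ of $\widehat X$, where $X=A_n+\sqrt t\,G$, lie in $[-R,R]$, and
\begin{equation}\label{eqthick}
\frac1{2p}\sum_j\frac1{(x_j-x_i)^2+\eta^2}\ge c\,\eta^{-1/7}\qquad\text{for all $i$ and all }\eta\in[n^{-1/20},1].
\end{equation}
\end{lem}

\begin{proof}
Choose $R$ such that $\|X\|\le R$ outside an event of exponentially small probability. For $z\in\C^+$ with $|z|\le R+1$, put
$$M=M_{A_n,t}(z),\qquad m_j=m_j(M),\qquad\phi=\phi(z)=\frac{\Im m_1+\Im m_2}{2\eta}.$$

\emph{Step 1: we prove that $\|M\|^2\le C(1+\phi)$.} Equation \eqref{mde} reads $M=(\widehat A_n-\Omega)^{-1}$, with
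$$\Omega=\diag(\omega_1I_n,\omega_2I_p),\qquad\omega_1=z+tm_2,\qquad\omega_2=z+tm_1.$$
Put $a_i=s_i(A_n)$ and $w=\omega_1\omega_2$. In the singular bases of $A_n$, the matrix $M$ is the direct sum of the blocks
\begin{equation}\label{blocks}
\frac1{a_i^2-w}\begin{pmatrix}\omega_2&a_i\\a_i&\omega_1\end{pmatrix}\qquad(1\le i\le n)
\end{equation}
and of $p-n$ scalars $-1/\omega_2$. Let $\alpha_{jk}=\frac1p\Tr M_{jk}^*M_{jk}$ and $\psi=\frac1p\sum_i|a_i^2-w|^{-2}$. Then
$$\alpha_{11}=|\omega_2|^2\psi,\qquad\alpha_{22}=|\omega_1|^2\psi+\frac{1-\la_n}{|\omega_2|^2},\qquad\alpha_{12}=\alpha_{21}=\frac1p\sum_i\frac{a_i^2}{|a_i^2-w|^2}.$$
Since $\Im M=M^*(\Im\Omega)M$, we have $\Im m_k=\alpha_{1k}\Im\omega_1+\alpha_{2k}\Im\omega_2$ for $k=1,2$. Combining this with $\Im\omega_2\ge t\Im m_1$ and $\Im\omega_1\ge t\Im m_2$, we get
\begin{equation}\label{apriori}
t\alpha_{12}\le1,\qquad t^2\alpha_{11}\alpha_{22}=t^2\big(|w|^2\psi^2+(1-\la_n)\psi\big)\le1.
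\end{equation}

If $\la<1$, this shows that $\psi\le C$. If $\la=1$, it shows that
$$\frac1p\sum_i\frac1{a_i^2+|w|}\le\alpha_{12}+|w|\psi\le\frac2t.$$
As $\int y^{-1}\ud\rho(y)=+\infty$, this forces $|w|\ge c$ for $n$ large, and \eqref{apriori} again gives $\psi\le C$.

It follows that $\min_i|a_i^2-w|\ge c$ for $n$ large, uniformly in $z$ and $t$. Otherwise, by strong convergence, $w$ would tend to a point $x\in\supp\rho$ along a subsequence. We would then have $\liminf\psi\ge\la\int(y-x)^{-2}\ud\rho(y)=+\infty$.

Next, $\Im\Omega\ge\eta$ gives $\alpha_{jj}\le2\phi$. Hence $|m_j|^2\le2\phi$ and $|\omega_j|^2\le C(1+\phi)$, so the blocks \eqref{blocks} have squared norm at most $C(1+\phi)$. The same bound holds for $|\omega_2|^{-2}$. When $\la<1$, this follows from $\alpha_{22}\le2\phi$, and when $\la=1$, from $|\omega_2|^{-1}=|\omega_1/w|$. This completes Step 1.

\emph{Step 2: conclusion.} Since $\Im\omega_j\le\eta(1+2t\phi)$, Step 1 gives $\|\Im M\|/\eta\le C(1+\phi)^2$. By \eqref{real}, the same bound holds for the true free model of $\widehat X$ when $\eta\ge n^{-1/20}$. By Lemma \ref{fock},
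\begin{equation}\label{seven}
\|(\Hf-z)^{-1}\|\le C(1+\phi(z))^7.
\end{equation}
Apply \eqref{bbh2} with $u=n^{1/4}$, and Lemma \ref{global} with $r$ large. With probability at least $1-n^{-2}$, we have $\|X\|\le R$, each $x_i$ is within $n^{-1/5}$ of $\operatorname{sp}(\Hf)$, and $d_7(\mu_X,\rho_t(A_n))\le n^{-1/2}$.

On this event, take $z=x_i+\mathrm i\eta$ with $\eta\in[n^{-1/20},1]$. The left side of \eqref{seven} is at least $1/(2\eta)$, so $1+\phi(z)\ge c\eta^{-1/7}$. By \eqref{trace} and \eqref{schur}, the left side of \eqref{eqthick} differs from $\phi(z)$ by at most $Cn^{-1/2}\eta^{-8}\le1$. It is therefore at least $c\eta^{-1/7}-2$. It is also at least $1/(8R^2+2)$, and these two bounds give \eqref{eqthick} with a smaller $c$.
\end{proof}

\subsection{Proof of Proposition \ref{key}}

Fix $t_0<t_1<t_2<t_3<t$. We may suppose that $A_n$ and $B$ are diagonal, with their ordered singular values on the diagonal, so that $\|A_n-B\|\le\eps_n$.

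\emph{Step 1: the coupling.} Let $\mathcal I$ consist of the indices $\pm1,\dots,\pm n$ and of $p-n$ additional indices. A vector $(x_1,\dots,x_n)$ is extended to $\mathcal I$ by $x_{-i}=-x_i$, and by $0$ at the additional indices. The singular values of the matrix Brownian motion whose increments over a time $u$ have the law of $\sqrt u\,G$ solve
\begin{equation}\label{sde}
\ud x_i=\frac{\ud W_i}{\sqrt{\beta p}}+\frac1{2p}\Bigg(\sum_{j\in\mathcal I\setminus\{i,-i\}}\frac1{x_i-x_j}+\frac{1-1/\beta}{x_i}\Bigg)\ud u\qquad(1\le i\le n),
\end{equation}
where the $W_i$ are independent standard Brownian motions. From distinct positive initial values, this system has a unique strong solution, along which no denominator vanishes \cite{bru91,ko01,d09}. For $\beta=1$, the last term is absent. If moreover $p=n$, then $x_1$ may change sign and the singular values are the $|x_i|$; this does not affect what follows.

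Let $x(u)$ and $y(u)$, $u\in[t_1,t_3]$, solve \eqref{sde} with the same Brownian motions. We start them from the singular values of $A_n+\sqrt{t_1}\,G$ and $B+\sqrt{t_1}\,G$, with the same matrix $G$, independent of the $W_i$. Put
$$v_j=y_j-x_j,\qquad\ell=\max_{j\in\mathcal I}v_j=\max_{j\in\mathcal I}|v_j|.$$
By Weyl's inequality, $\ell(t_1)\le\eps_n$. The functions $v_j$ are $C^1$, and for $i=\pm1,\dots,\pm n$,
\begin{equation}\label{para}
\dot v_i=-\frac1{2p}\sum_{j\ne\pm i}\frac{v_i-v_j}{(x_i-x_j)(y_i-y_j)}-\frac{1-1/\beta}{2p}\,\frac{v_i}{x_iy_i}.
\end{equation}
All the denominators are positive. The function $\ell$ is Lipschitz, and at almost every time $\dot\ell=\dot v_i$ for any $i$ such that $v_i=\ell$. Hence $\ell$ is nonincreasing.

Put $m=3q+5$ and $\Gamma_u=n\,d_{m-1}(\mu_{x(u)},\mu_{y(u)})$, where $\mu_x=\frac1n\sum_{i=1}^n\delta_{x_i^2}$. Lemma \ref{global}, applied to each of the two processes, and Lemma \ref{stab} give, for every $r\ge1$,
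\begin{equation}\label{Gamma}
\|\Gamma_u\|_{L^r}\le C_r(1+\delta)\qquad(u\in[t_1,t_3]).
\end{equation}
Call a time $u$ \emph{good} if $x(u)$ satisfies the conclusion of Lemma \ref{thick} and $\Gamma_u\le n^{3/4}$. Let $b$ be the Lebesgue measure of the set of times in $[t_1,t_3]$ which are not good. Since $\delta\le\sqrt n$, Lemma \ref{thick} and \eqref{Gamma} with $r=8$ show that each time is good with probability at least $1-Cn^{-2}$. By Fubini's theorem,
\begin{equation}\label{bad}
\E\,b^2\le C\,\E\,b\le Cn^{-2}.
\end{equation}

\emph{Step 2: a differential inequality.} Put $\eta_*=n^{-1/(20m)}$. We claim that there is a constant $c_1>0$ such that, at almost every good time,
\begin{equation}\label{nash}
\dot\ell\le-c_1\eta^{-1/7}\ell+C\eta^{-m}\,\frac{\Gamma_u}{n}\qquad\text{for all }\eta\in[\max(\ell,\eta_*),1].
\end{equation}
We may suppose that $\ell>0$. Choose $i$ with $v_i=\ell$ and put $z=x_i+\mathrm i\eta$. Since $|y_i-y_j|\le|x_i-x_j|+2\eta$, we have $(x_i-x_j)(y_i-y_j)\le2|x_j-z|^2$. All the differences $\ell-v_j$ are nonnegative, so \eqref{para} gives
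$$\dot\ell\le-\frac1{4p}\sum_{j\in\mathcal I}\frac{\ell-v_j}{|x_j-z|^2}+\frac{\ell}{2p\eta^2},$$
where the last term compensates for the index $j=-i$.

Let $w_j=\int_0^1|x_j+sv_j-z|^{-2}\ud s$. As $|v_j|\le\eta$, we have $\frac14\le w_j|x_j-z|^2\le4$. Hence
\begin{equation}\label{split}
\dot\ell\le-\frac{\ell}{64p}\sum_{j\in\mathcal I}\frac1{|x_j-z|^2}+\frac{\ell}{2p\eta^2}+\frac1{16p}\sum_{j\in\mathcal I}w_jv_j.
\end{equation}
By \eqref{eqthick}, the first term is at most $-c\eta^{-1/7}\ell$. It absorbs the second one, because $p\eta^2\ge n^{9/10}$.

The last sum in \eqref{split} is a difference of two linear statistics:
\begin{align*}
\sum_{j\in\mathcal I}w_jv_j&=\frac1\eta\sum_{j\in\mathcal I}\Big(\arctan\frac{y_j-x_i}{\eta}-\arctan\frac{x_j-x_i}{\eta}\Big)\\
&=-\frac{2n}{\eta}\int_0^{x_i}\Im\big(g_{\mu_y}-g_{\mu_x}\big)(s+\mathrm i\eta)\,\ud s.
\end{align*}
For the second equality, replace $x_i$ by a variable $s$ and differentiate in $s$; the sum vanishes at $s=0$ because both configurations are symmetric. Since $|x_i|\le R$, the result is at most $C\eta^{-m}\Gamma_u$ in absolute value. This proves \eqref{nash}.

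\emph{Step 3: integration.} We show that, for $n$ large,
\begin{equation}\label{final}
\ell(t_3)\le C\Big(\frac1n+\frac1n\int_{t_2}^{t_3}\Gamma_u\,\ud u+b\Big).
\end{equation}

Suppose first that $\ell(t_2)>\eta_*$. Then we may take $\eta=\ell$ in \eqref{nash} on $[t_1,t_2]$. At good times, the last term of \eqref{nash} is at most $Cn^{-1/5}$, whereas $\ell^{6/7}\ge n^{-1/20}$. Thus $\frac{\ud}{\ud u}\ell^{1/7}\le-c_1/14$ at almost every good time of this interval. Since $\ell$ is nonincreasing and $\ell(t_1)\le\eps_n$, these times have measure at most $14\eps_n^{1/7}/c_1$. So $b\ge(t_2-t_1)/2$, and \eqref{final} holds because $\ell\le1$.

Suppose now that $\ell(t_2)\le\eta_*$. Put $k=20m$, so that $\eta_*^k=1/n$. Fix $\theta>0$ with $7k\theta\le c_1$ and $\theta(t_3-t_2)\le1/2$. On $[t_2,t_3]$, we use \eqref{nash} with
$$\eta(u)=\big(\eta_*^{1/7}+\theta(u-t_2)\big)^7.$$
Then $\frac{\ud}{\ud u}\eta^k\le c_1\eta^{k-1/7}$. Consequently $\frac{\ud}{\ud u}(\eta^k\ell)$ is at most $C\Gamma_u/n$ at almost every good time, and at most $c_1$ at almost every other time. We integrate, using $\eta(t_2)^k\ell(t_2)\le1/n$ and $\eta(t_3)\ge(\theta(t_3-t_2))^7$. This gives \eqref{final}.

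\emph{Step 4: the last increment.} By \eqref{Gamma}, \eqref{bad} and \eqref{final},
$$n^2\,\E\,\ell(t_3)^2\le C(1+\delta^2).$$
Let $X'$ and $Y'$ be the diagonal $n$ by $p$ matrices with diagonals $x(t_3)$ and $y(t_3)$. Then $P_t^{A_n}=\E\,P^{X'}_{t-t_3}$ and $P^B_t=\E\,P^{Y'}_{t-t_3}$, while $\Delta(X',Y')\le\ell(t_3)$. The convexity of $D$ and \eqref{crude} give $D(P_t^{A_n},P_t^B)\le C(1+\delta^2)$. \qed

\section{Proofs of the results}

\subsection{Proof of Theorem \ref{general}}

(i) Choose $\eps_n\to0$ such that $\Pp(\Delta(A_n,B_n)\le\eps_n)\to1$, and fix $\eps\in(0,1)$. By tightness and Proposition \ref{key}, there are a constant $C$ and sets of matrices $\mathcal B_n$ such that, for $n$ large, $\Pp(B_n\in\mathcal B_n)\ge1-\eps$ and $D(P^{A_n}_t,P^B_t)\le C$ for all $B\in\mathcal B_n$. Recall that $R_{n,t}=\E\,P^{B_n}_t$.

If $P_t^{A_n}(E_n)\to0$, then $\sup_{B\in\mathcal B_n}P^B_t(E_n)\to0$ by \eqref{entineq}. So $\limsup R_{n,t}(E_n)\le\eps$, and $\eps$ is arbitrary. If $R_{n,t}(E_n)\to0$, then $\inf_{B\in\mathcal B_n}P_t^B(E_n)\to0$, and \eqref{entineq} gives $P^{A_n}_t(E_n)\to0$.

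(ii) Put $Y_n=B_n+\sqrt t\,G_n$. By Lemma \ref{global}, the statistic $n\,d_7(\mu_X,\rho_t(A_n))$ is tight under $P^{A_n}_t$. By contiguity, $n\,d_7(\mu_{Y_n},\rho_t(A_n))$ is tight. Lemma \ref{global}, applied conditionally on $B_n$, shows that $n\,d_7(\mu_{Y_n},\rho_t(B_n))$ is tight too. The triangle inequality concludes. \qed

\subsection{Proof of Theorem \ref{main}}

We need two elementary facts.

\begin{lem}\label{elem}
Let $\alpha_n,\alpha'_n$ be laws supported by a fixed interval $[0,K]$.
\begin{itemize}
\item[(a)] We have $\int f\,\ud(\alpha_n-\alpha_n')=O(1/n)$ for every smooth $f$ if and only if $n\,d_q(\alpha_n,\alpha'_n)$ is bounded for some $q$.
\item[(b)] Suppose that both sequences converge weakly to $\rho$. Suppose also that for each rational $x>0$ outside $\supp\rho$, they give the same mass to $(x,+\infty)$ for $n$ large. Then $W_\infty(\alpha_n,\alpha_n')\to0$.
\end{itemize}
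\end{lem}

\begin{proof}
(a) If the first property holds, the Banach--Steinhaus theorem in $C^\infty([0,K])$ gives $k$ and $C$ such that $n|\int f\,\ud(\alpha_n-\alpha'_n)|\le C\|f\|_{C^k}$. Since $|y-z^2|\ge\eta^2$, the function $y\mapsto z/(y-z^2)$ has $C^k$ norm at most $C\zz^{2k+3}$, and the second property follows. For the converse, apply the Helffer--Sj\"ostrand formula to $x\mapsto f(x^2)$, multiplied by a cutoff.

(b) Otherwise, along a subsequence, the quantiles of some order $u_n\to u$ of the two laws converge to different limits, say $a<a'$ respectively. For $x\in(a,a')$ and $n$ large, we then have $\alpha_n([0,x])\ge u_n>\alpha_n'([0,x])$. So the distribution function of $\rho$ equals $u$ on $(a,a')$, and this interval does not meet $\supp\rho$. The strict inequality contradicts the hypothesis.
\end{proof}

Let $B_n=\Sigma_n^{1/2}G'_n$, where $G_n'$ is an independent copy of $G_n$, so that $Q_{n,t}=\E\,P_t^{B_n}$. We use the exact separation theorem of Bai and Silverstein \cite{bs98,bs99}. Suppose that $\|\Sigma_n\|$ is bounded, that $\tau_n$ converges weakly, and that $x>0$ has a neighborhood which eventually avoids $\supp\pi_n$. Then, almost surely,\footnote{In \cite{bs99}, the left side of \eqref{sep} is identified with the proportion of eigenvalues of $\Sigma_n$ which lie above the gap corresponding to $x$. The same theorem, applied to $\Sigma_n\otimes I_k$ with $n$ fixed and $k\to\infty$, identifies the right side with this proportion.}
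\begin{equation}\label{sep}
\mu_{B_n}((x,+\infty))=\pi_n((x,+\infty))\qquad\text{for $n$ large.}
\end{equation}

\emph{Proof of (i).} The limit of $\mu_{A_n}$ is $\rho=\tau\bxt\mu_\la$. If $\la=1$, it is stochastically dominated by a dilation of $\mu_1$, so $\int y^{-1}\ud\rho(y)=+\infty$. Hence (H) holds.

Since $W_\infty(\mu_{A_n},\pi_n)\to0$, the laws $\pi_n$ converge strongly to $\rho$. By \eqref{sep} and Lemma \ref{elem}(b), $W_\infty(\mu_{B_n},\pi_n)\to0$ almost surely. Thus $\Delta_n:=\Delta(A_n,B_n)$ tends to $0$ in probability. It is a $\|\Sigma_n\|^{1/2}$-Lipschitz function of $G'_n$. Let $\eps_n$ be its median plus $n^{-1/4}$. Then $\eps_n\to0$, and Gaussian concentration gives $\Pp(\Delta_n>\eps_n)\le e^{-c\sqrt n}$ and $\E\Delta_n^4\le C$.

By $(\mathrm{DR}_{t_0})$ and Lemma \ref{elem}(a), $n\,d_q(\rho_{t_0}(A_n),\pi_{n,t_0})$ is bounded for some $q\ge7$. With $Y_n=B_n+\sqrt{t_0}\,G_n$, the random variable $\delta_n=n\,d_q(\rho_{t_0}(A_n),\rho_{t_0}(B_n))$ therefore satisfies
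$$\delta_n\le C+n\,d_7(\pi_{n,t_0},\mu_{Y_n})+n\,d_7(\mu_{Y_n},\rho_{t_0}(B_n)).$$
The matrix $Y_n$ has the law of $(\Sigma_n+t_0)^{1/2}G_n$. So Lemma \ref{global} applies to the first distance, and it applies to the second one conditionally on $B_n$. Hence $\E\delta_n^8\le C$.

The event $E=\{\Delta_n>\eps_n\}\cup\{\delta_n>\sqrt n\}$ has probability at most $Cn^{-4}$. We use Proposition \ref{key} outside $E$ and \eqref{crude} on $E$. For $n$ large, this gives
\begin{equation}\label{avg}
\E\,D(P^{A_n}_t,P^{B_n}_t)\le C\,\E(1+\delta_n^2)+Cn^2\big(\Pp(E)\,\E\Delta_n^4\big)^{1/2}\le C.
\end{equation}
By convexity, $D(P_{n,t},Q_{n,t})\le C$.

\emph{Proof of (ii).} By Lemma \ref{elem}(a), $L_n=n\,d_7(\rho_t(A_n),\pi_{n,t})$ tends to infinity along a subsequence. Consider the event that $n\,d_7(\mu_X,\rho_t(A_n))<L_n/2$. By Lemma \ref{global}, along this subsequence, its probability tends to $1$ under $P_{n,t}$ and to $0$ under $Q_{n,t}$.

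\emph{Proof of (iii).} In the first model, $\Tr XX^*$ is a multiple of a noncentral $\chi^2$ variable. In the second one, it is a weighted sum of independent $\chi^2$ variables. After centering, both are asymptotically normal. Since $\rho$ and $\tau$ have the same mean, the limit variances are respectively
$$\frac{2\la}\beta\int(2ty+t^2)\,\ud\tau(y)\qquad\text{and}\qquad\frac{2\la}\beta\int(y+t)^2\,\ud\tau(y).$$
They differ when $\tau\ne\delta_0$. The Kolmogorov distance between two normal laws with these variances is bounded below, whatever their means, and (iii) follows. \qed

\subsection{Proof of Corollary \ref{quant}}

Let $\tau$ be the limit of $\tau_n$ and $\rho=\tau\bxt\mu_\la$. We first show that $\rho$ is regular and that $\pi_n$ converges strongly to $\rho$. Put
$$\underline m(z)=\la\int\frac{\ud\rho(y)}{y-z}-\frac{1-\la}z,\qquad\Phi(w)=w+\la\int\frac{wy}{w-y}\,\ud\tau(y).$$
By \cite{sc95}, $\Phi(-1/\underline m(z))=z$ on $\C^+$. Moreover, a point $x>0$ lies outside $\supp\rho$ if and only if $x=\Phi(w)$ for some real $w\notin\supp\tau\cup\{0\}$ with $\Phi'(w)>0$.

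Near such a point $w$, the functions $\Phi_n$ associated with $(\tau_n,\la_n)$ converge to $\Phi$ in $C^1$. So every $x>0$ outside $\supp\rho$ has a neighborhood which eventually avoids $\supp\pi_n$.

Let now $x>0$ be such that $\int(y-x)^{-2}\ud\rho(y)<\infty$. As $\eta\downarrow0$, $\underline m(x+\math{i}\eta)$ has a real limit, and its imaginary part is $O(\eta)$. The limit is not zero, because $\Phi(w)\to\infty$ as $w\to\infty$. Thus $w_\eta=-1/\underline m(x+\mathrm i\eta)$ tends to a real number $w\ne0$, and $\Im w_\eta\le C\eta$. Taking imaginary parts in $\Phi(w_\eta)=x+\mathrm i\eta$ gives
$$1-\la\int\frac{y^2\,\ud\tau(y)}{|w_\eta-y|^2}=\frac\eta{\Im w_\eta}\ge\frac1C.$$
By Fatou's lemma and the regularity of $\tau$, we get $w\notin\supp\tau$. Then $\Phi(w)=x$ and $\Phi'(w)\ge1/C$, so $x\notin\supp\rho$.

It remains to consider $x=0$. If $\la=1$, we have seen that $\int y^{-1}\ud\rho(y)=+\infty$, which settles both questions. If $\la<1$, then $\rho$ lies, in the stochastic order, between the dilations of $\tau$ by $(1-\sqrt\la)^2$ and $(1+\sqrt\la)^2$, and similarly for $\pi_n$. So either $0\in\supp\tau$ and $\int y^{-2}\ud\rho(y)=+\infty$, or the supports of $\rho$ and $\pi_n$ stay away from $0$. Hence $\rho$ is regular and $\pi_n\to\rho$ strongly.

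The quantiles of $\pi_n$ belong to its support, and the distribution functions of $\mu_{A_n}$ and $\pi_n$ differ by at most $1/(2n)$. So $\mu_{A_n}\to\rho$ strongly and $(\mathrm{DR}_0)$ holds. For $x>0$ outside $\supp\rho$ and $n$ large, \eqref{sep} shows that $n\pi_n((x,+\infty))$ is an integer. Therefore $\mu_{A_n}$ gives the same mass as $\pi_n$ to $(x,+\infty)$, and $W_\infty(\mu_{A_n},\pi_n)\to0$ by Lemma \ref{elem}(b).

Finally, the mutual information in the statement is
$$\E\Ent(P_t^{B_n}|Q_{n,t})=\E\Ent(P_t^{B_n}|P_t^{A_n})-\Ent(Q_{n,t}|P_t^{A_n}),$$
which is bounded by \eqref{avg}. \qed

\subsection{Remarks on these results}

\begin{rmq}[Whole matrices]
Let $U,V$ be independent Haar distributed orthogonal or unitary matrices, independent of $G_n$. The laws of $UA_nV+\sqrt t\,G_n$ and $U(\Sigma_n+t)^{1/2}G_n$ are the images of $P_{n,t}$ and $Q_{n,t}$ under the same Markov kernel. So in case (i) of Theorem \ref{main}, these two $n$ by $p$ random matrices are themselves mutually contiguous.
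\end{rmq}

\begin{rmq}[White signals]
Take $\Sigma_n=sI_n$ in Corollary \ref{quant}, with $s>0$. A deterministic signal whose squared singular values are the quantiles of $\delta_s\bxt\mu_{\la_n}$ then gives, for any $t>0$, a spectrum contiguous to that of the pure noise $\sqrt{s+t}\,G_n$. Every statement which holds with probability tending to one for the Laguerre ensemble transfers to this noncentral model.
\end{rmq}

\begin{rmq}[Domain of the free deconvolution]
The domain of the deconvolution by $\mu_\la$, whose study is proposed in \cite{bg08}, has a statistical meaning. If $\rho=\tau\bxt\mu_\la$ with $\tau$ regular, Corollary \ref{quant} provides deterministic signals with limit law $\rho$ which no test on the noisy spectrum distinguishes consistently from Gaussian signals. If a compactly supported law $\rho$ is not in the domain, every signal with limit law $\rho$ can be distinguished from every Gaussian signal $\Sigma_n^{1/2}G'_n$ with $\|\Sigma_n\|$ bounded. Indeed, $\bxp_\la$ is cancellative, so by \eqref{DR} the limit spectral laws differ along any subsequence on which $\tau_n$ converges.
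\end{rmq}

\section{Further relations between the two models}

Theorem \ref{main} does not decide whether contiguity holds at the level $t_c$ itself, and it does not cover signals with outliers. Nor does it identify the limit of $d_{\rm TV}(P_{n,t},Q_{n,t})$. One may ask whether, when the linear statistics converge, this limit is the distance between the two Gaussian fields described in \cite{bs04} and \cite{bny20}.

A harder question concerns the general identity of \cite{bg10},
$$\sqrt{\tau\bxt\mu_\la}\ \bxp_\la\ \sqrt{\tau'\bxt\mu_\la}=\sqrt{(\tau\bxp\tau')\bxt\mu_\la},$$
of which \eqref{DR} is the case $\tau'=\delta_t$. It suggests comparing the singular values of $A+UA'V$, for deterministic $A$ and $A'$, with those of $(\Sigma+U\Sigma'U^*)^{1/2}G$. Theorem \ref{general} gives a criterion for such comparisons once a Gaussian noise, however small, is added to both matrices. Without noise, the dynamics \eqref{sde} is not available, and we do not know whether the two spectra can be contiguous.

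\end{document}
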